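\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}
\begin{frontmatter}

\title{Reading Conditional Independence over an Infinite Horizon in a Dynamic Chain Event Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite Dynamic Chain Event Graph (DCEG) describes a process that may run for ever. When only part of it is recorded, statements such as Granger non-causality condition on infinitely many observations, and such a statement can be true although it fails at every finite horizon. We give a finite necessary and sufficient criterion for two sub-processes to be independent given the entire trajectory of a third. No positivity, irreducibility or filter stability is assumed. For an explicitly listed model with rational probabilities the criterion can be tested in polynomial time, for every eventually periodic pattern of observation, from the root or in equilibrium. This decides Granger non-causality, and the vanishing of a conditional mutual information rate, in every stationary finite hidden Markov model with rational parameters. When only the coloured graph is given, each of these statements holds for almost all or for almost no stage probabilities, and a randomised polynomial-time algorithm tells which. Finally, for sequences of events recorded from the root without their time-slices, and rational probabilities, independence given one sequence is decidable and independence given two is undecidable.
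\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Much of the value of a graphical model lies in the independence statements that can be extracted from it and put to a domain expert. For a Bayesian Network this is done by d-separation, which is sound and complete~\cite{GVP,Meek}. The Dynamic Chain Event Graph (DCEG)~\cite{Barclay} is a tree-based model for longitudinal processes with asymmetric and context-specific structure, and Collazo and Smith~\cite{CS} identified a practical subclass, the $N$~Time-Slice DCEG ($N$T-DCEG). This paper solves the reading problem for finite DCEGs when the variables concerned, including the conditioning variables, extend over infinitely many time-slices in an eventually periodic pattern. There are three objectives:
\begin{enumerate}[nosep]
\item To give a finite criterion for every such statement, and to test it in polynomial time when the probabilities are rational and the model is listed explicitly.
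\item To determine from the coloured graph alone which of these statements hold for almost all stage probabilities.
\item To find how much of the problem remains decidable when events are recorded without their time-slices.
\end{enumerate}

Collazo and Smith~\cite{CS} read the independences of a time-slice by tracing the preceding $N-1$ slices through the graph, and in~\cite{CS2} they relate the graph to Granger non-causality. For a finite horizon, Thwaites and Smith~\cite{TS} proved a separation theorem for uncoloured Chain Event Graphs. Looking back $N-1$ slices is enough because the complete process is Markov. Once a component is left out, the others form a hidden Markov process, which generally has no finite order. The standard statements about time series~\cite{Eichler} then condition on an infinite past or on a whole trajectory.

A statement about finitely many variables is a system of polynomial identities. The linear algebra used for equivalence of probabilistic automata~\cite{Tzeng} can test the truncations of an infinite statement at all horizons at once. This does not settle the infinite statement. A conditional probability given a whole trajectory is a limit of normalised random matrix products, whose law has been studied since Blackwell~\cite{Blackwell} and has no known general closed form. The limit can satisfy identities that fail at every finite horizon.

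\begin{example}
\label{ex:wings}
Take a variant of the prison setting of~\cite{CS}, driven by a two-state mechanism like that of~\cite[Example~2]{CK}. An inmate starts in wing $A$ or wing $B$, each with positive probability. Week $t$ produces three binary outcomes: a risk assessment $X_t$, a level of contact with recruiters $Y_t$, and an indicator $Z_t$ of an incident. Given the current wing these are independent of each other and of the past. Both $X_t$ and $Y_t$ have different distributions in the two wings. An incident has probability $\theta_A$ or $\theta_B$, both in $(0,1)$, and causes a move to the other wing. The wing is not recorded.

Both starting wings remain possible given $Z_1,\ldots,Z_t$, so $X_1$ and $Y_1$ are dependent given any such initial segment. If $\theta_A\neq\theta_B$, the law of large numbers recovers the wing in every week from the whole sequence $Z$. The processes $X$ and $Y$ are then independent given $Z$.
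\end{example}

The closest earlier result is due to Chen and Kiefer~\cite{CK}, who decide in polynomial time whether the output laws of two labelled Markov chains are mutually singular. If $B$ indicates which chain was selected, this is the statement $B\ind B\mid Z$. Geiger and Temmel~\cite{GT} characterise when a function of a stationary Markov chain retains its entropy rate, which is a special case of the question in Corollary~\ref{cor:granger}(iii) below. For linear state-space models, Barnett and Seth~\cite{BS} compute Granger causality from a Riccati equation. To our knowledge, for finite-state models even the decidability of the general problem was not known. Some neighbouring problems are much harder. Deciding whether two variables of a parametrised Dynamic Bayesian Network are independent at some time is at least as hard as the Skolem problem~\cite{Aghamov}, and comparing the total variation distance of two hidden Markov models with a threshold is undecidable~\cite{Kiefer}.

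In Section~\ref{sec:describe} we show that the possible limiting likelihoods form the smallest closed invariant cone of a certain kind. Section~\ref{sec:reading} turns this into the criterion and the algorithm. Section~\ref{sec:graph} treats the coloured graph without numerical probabilities, and Section~\ref{sec:streams} treats observation without time-slices. A short discussion follows. The longer proofs are in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Describing a Partially Observed Process}
\label{sec:describe}

In this section we express a finite DCEG as a labelled Markov chain. We then describe the evidence that an infinite sequence of labels can carry about the starting state.

\subsection{A Slice Chain and its Records}

A finite DCEG is a finite directed graph whose vertices are called positions. A unit starts at the root and repeatedly chooses an outgoing edge at random. Positions with the same colour form a stage and share one distribution on their outgoing edges. The walk is divided into time-slices, and the definition of a position in~\cite{CS} ensures that the current position determines the law of the future together with this division.

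\begin{definition}
The \textbf{slice chain} of a finite DCEG has a state for each position at which a time-slice can begin, and an absorbing state with a loop if the process can terminate. It has an edge for each walk of positive probability through one time-slice, and this edge carries the probability of the walk. A tree of time-invariant events counts as a first time-slice.
\end{definition}

This is the Markov chain of~\cite[Theorem~4]{CS}, with the initial positions and the individual walks retained. Apart from Theorem~\ref{thm:generic}, our results hold for any finite directed multigraph with positive edge probabilities summing to one at each state, and for any initial distribution. We call this a \emph{chain}. Every finite hidden Markov model can be written in this form.

Let the states be $1,\ldots,n$ and let the row vector $\alpha$ be the initial distribution. Write $S_0,S_1,\ldots$ for the states visited and $E_t$ for the edge from $S_{t-1}$ to $S_t$. The laws $P_\alpha$, $P_i$ and $P_*$ correspond to starting from $\alpha$, from state $i$ and from the uniform distribution. For each recurrent class $R$, the row vector $\pi_R$ is the stationary distribution supported on $R$.

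In statements about running time, a chain is given by a list of its edges, with rational probabilities in binary. For an $N$T-DCEG with time-invariant tree $\mathcal T_{-1}$ and time-slice tree $\mathcal T$, the edges leaving a non-terminal state correspond to leaves of one of these trees. The list therefore has size polynomial in that of the graph and the two trees.

\begin{definition}
A \textbf{record} is a process $X=(X_1,X_2,\ldots)$ with $X_t=\xi(E_t)$, where $\xi$ maps the edges to a finite alphabet. We write $X_{1:t}=(X_1,\ldots,X_t)$ and $X_{>t}=(X_{t+1},X_{t+2},\ldots)$.
\end{definition}

A finite tuple of records is a record. Given records $X,Y,Z$, let $M_{abc}(i,j)$ be the total probability of the edges from $i$ to $j$ with labels $(a,b,c)$. Put
\[
M_{a\cdot c}=\sum_b M_{abc},\qquad M_{\cdot bc}=\sum_a M_{abc},\qquad M_c=\sum_{a,b}M_{abc}.
\]
For words $x,y,z$ of equal length, $M_{xyz}$, $M_{x\cdot z}$, $M_{\cdot yz}$ and $M_z$ are the corresponding products, taken from left to right. The empty word gives the identity. Let $M^\infty$ be the Ces\`aro limit of the powers of the stochastic matrix $\sum_cM_c$.

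\subsection{An Evidence Space and a Limit Cone}

Only the record $Z$ is involved in this subsection. The column vector $M_z\one$ lists the probabilities of observing $z$ from the different starting states.

\begin{definition}
The \textbf{evidence space} $\cH\subseteq\mathbb R^n$ is spanned by the vectors $M_z\one$, over all words $z$, and by the unit vectors of the transient states. Its complex span is $\cH_{\mathbb C}$. A \textbf{cone} is a subset of $\cH_{\mathbb C}$ that is stable under multiplication by complex numbers. A set is \textbf{invariant} if every $M_c$ maps it into itself.
\end{definition}

The space $\cH$ is invariant, because every predecessor of a transient state is transient. Now define the random column vector $F=F(Z)$ by
\[
F_i=P_*(S_0=i\mid Z).
\]
By martingale convergence, $F$ is almost surely the limit of the normalised vectors $M_{Z_{1:t}}\one$. So $F\in\cH$.

\begin{definition}
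Let $\Sigma$ be the support of the law of $F$ under $P_*$. The \textbf{limit cone} $\cL$ consists of the complex multiples of the vectors in $\Sigma$. A word $w$ is \textbf{dominant} for a recurrent class $R$ if the restriction of $M_w$ to $\cH$ has an algebraically simple eigenvalue $\lambda>0$ that exceeds the modulus of all its other eigenvalues, and the corresponding eigenvector $u$ satisfies $\pi_Ru\neq0$.
\end{definition}

Although $\cL$ is defined through almost sure limits, it has a description that involves only the matrices.

\begin{theorem}
\label{thm:cone}
For every chain and every record $Z$ the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item $\cL$ is the smallest closed invariant cone on which none of the functionals $\pi_R$ vanishes identically.
\item Every recurrent class $R$ has a dominant word. If $u_R$ is the eigenvector of any such word, then $\cL$ is the closure of the union of the lines $\mathbb C M_zu_R$ over all words $z$ and classes $R$.
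\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:cone}.
\end{proof}

The proof uses limits of rank one, a familiar device for limit sets of proximal matrix semigroups~\cite{BQ}. On all of $\mathbb R^n$ such limits need not exist, and for an ergodic chain their existence characterises unique ergodicity of the filter~\cite{CvH}. On $\cH$ they always exist. This is a form of the merging of predictions~\cite{BD}, which also underlies~\cite{vH} and~\cite{CK}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reading Conditional Independence given a Whole Record}
\label{sec:reading}

Independence given $Z$ amounts to a system of quadratic equations on $\cL$. We will see that the solutions of these equations themselves form an invariant cone. By Theorem~\ref{thm:cone}, one solution for each recurrent class then forces the equations to hold on all of $\cL$, even if that solution is not a likelihood.

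\subsection{A Finite Criterion}

For words $x,y,z$ of equal length and an $n\times n$ matrix $\Gamma$, put
\begin{equation}
\label{eq:q}
q_{xyz}(\Gamma)=\alpha M_{xyz}\,\Gamma\,(\alpha M_z)\tp-\alpha M_{x\cdot z}\,\Gamma\,(\alpha M_{\cdot yz})\tp .
\end{equation}
For a positive vector $u$, the equations $q_{xyz}(uu\tp)=0$ for words of length $t$ say that $X_{1:t}\ind Y_{1:t}\mid Z_{1:t}$ after each path is reweighted by the entry of $u$ at $S_t$. Ordinary truncation is the case $u=\one$.

For a recurrent class $R$, choose a matrix $B_R$ whose rows are among the vectors $\pi_RM_z$ and whose restrictions to $\cH$ form a basis of the span of all such restrictions. There are unique square matrices $A_c$, depending on $R$, with $A_cB_R=B_RM_c$ on $\cH$.

\begin{definition}
The \textbf{independence space} $U$ consists of the real symmetric matrices $\Gamma$ with columns in $\cH$ such that $q_{xyz}(\Gamma)=0$ for all $x,y,z$. Write $U_R=\{B_R\Gamma B_R\tp:\Gamma\in U\}$. The \textbf{pair operator} of $R$ is the linear map $\Psi_R(\Gamma)=\sum_cA_c\Gamma A_c\tp$ on real symmetric matrices.
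\end{definition}

Operators of this form appear in Kusuoka's work on random matrix products~\cite{Kusuoka}. Here the pair operator replaces a system of quadratic equations by a comparison of eigenvalues.

\begin{theorem}
\label{thm:criterion}
For every chain and all records $X,Y,Z$, each space $U_R$ is mapped into itself by $\Psi_R$, and the following are equivalent.
\begin{enumerate}[nosep,label=(\alph*)]
\item $X\ind Y\mid Z$ under $P_\alpha$.
\item For every recurrent class $R$ there is a vector $u\in\cH$ with $\pi_Ru\neq0$ such that $q_{xyz}(uu\tp)=0$ for all words of length less than $2n^2$.
\item Condition (b) holds with $\cH_{\mathbb C}$ in place of $\cH$.
\item For every recurrent class $R$, the largest real eigenvalue of $\Psi_R$ is an eigenvalue of its restriction to $U_R$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:criterion}.
\end{proof}

\begin{examplecont}
The states are the two wings, and $M_1\one=(\theta_A,\theta_B)\tp$. If $\theta_A\neq\theta_B$, then $\cH=\mathbb R^2$. The vector $u=(1,0)\tp$ satisfies (b), since the final wing and the word $z$ fix all earlier wings. If $\theta_A=\theta_B$, then $\cH$ contains only the multiples of $\one$, and the statement fails.
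\end{examplecont}

The phenomenon also occurs when the conditioning record leaves the state uncertain.

\begin{example}
Let each time-slice generate three binary events, and take the last pair $(X_t,Y_t)$ as the state. Put
\[
V_0=\begin{pmatrix}9&1\\1&3\end{pmatrix},\quad
V_1=\begin{pmatrix}3&1\\1&9\end{pmatrix},\quad
W=\begin{pmatrix}2&1\\1&2\end{pmatrix},
\]
so that $V_0WV_0\tp+V_1WV_1\tp=104\,W$. Start from the distribution $W/6$. In state $(i,j)$, give the events $(a,b,c)$ the probability
\[
\frac{V_c(i,a)\,V_c(j,b)\,W(a,b)}{104\,W(i,j)} .
\]
This is a $2$T-DCEG in which every sequence of events is possible. Given $Z_{1:t}$, the table of $(X_1,Y_1)$ is a product of invertible matrices, so these variables are dependent for every $t\geq1$.

The vector $M_z\one$ is proportional to the entrywise quotient of $V_zWV_z\tp$ by $W$. The words $0$, $1$ and $00$ give three linearly independent vectors, so $\cH$ consists of all symmetric functions of $(i,j)$. In particular it contains $u(i,j)=1/W(i,j)$. For this $u$ the factors $W$ cancel, and for each $z$ the number $\alpha M_{xyz}u$ is a function of $x$ times a function of $y$. Condition (b) holds, and therefore $X\ind Y\mid Z$.
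\end{example}

\subsection{Periodic Statements and an Algorithm}

An analyst may wish to condition on the past of one variable and the future of another, or to study the process long after it began. The \emph{equilibrium} of a chain is the stationary process $(E_t)_{t\in\mathbb Z}$ whose state distribution is $\alpha M^\infty$.

\begin{definition}
\label{def:periodic}
Take either the process from the root, with $t\geq1$, or the equilibrium, with $t\in\mathbb Z$. Fix positive integers $r$ and $d$. A \textbf{periodic record} is a process $(\xi_t(E_t))_t$, where $\xi_{t+d}=\xi_t$ for $t>r$ and, in equilibrium, $\xi_{t-d}=\xi_t$ for $t\leq-r$. A \textbf{context} is an event of positive probability that restricts each $E_t$ with $-r<t\leq r$ to a given set of edges. A \textbf{periodic statement} asserts that $X\ind Y\mid Z$, for three periodic records, under the law conditioned on a context.
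\end{definition}

A constant map $\xi_t$ leaves time-slice $t$ unobserved, and the context may be trivial. A statement is given by listing its maps and sets, so $r$ and $d$ count towards the input size in unary.

\begin{theorem}
\label{thm:poly}
Given a chain with rational probabilities and a periodic statement, both listed explicitly, one can decide in deterministic polynomial time whether the statement holds.
\end{theorem}
\begin{proof}
See \ref{app:poly}. The statement is reduced to one about three records of a larger chain, which is then tested by Algorithm~\ref{alg}.
\end{proof}

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{A chain with rational probabilities and records $X,Y,Z$}
\KwOut{Whether $X\ind Y\mid Z$}
Find the recurrent classes $R$, the vectors $\pi_R$ and a basis of $\cH$.\;
Find a spanning set of the functionals $q_{xyz}$, and from it a basis of $U$.\;
For each $R$, compute $B_R$, $\Psi_R$ and $U_R$.\;
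For each $R$, compute the characteristic polynomials $\chi_R$ of $\Psi_R$ and $\chi'_R$ of its restriction to $U_R$.\;
Accept if, for every $R$, the largest real root of $\chi_R$ is a root of $\chi'_R$. Otherwise reject.\;
\caption{Whole-Record Independence Algorithm\label{alg}}
\end{algorithm}

Let $\bar h$ denote the entropy rate of a stationary process.

\begin{corollary}
\label{cor:granger}
For records $X,Y,Z$ of a chain with rational probabilities in equilibrium, each of the following is decidable in polynomial time:
\begin{enumerate}[nosep,label=(\roman*)]
\item independence of the two-sided processes $X$ and $Y$ given $Z$;
\item Granger non-causality, $X_1\ind Y_{\leq0}\mid(X_{\leq0},Z_{\leq0})$;
\item the equality $\bar h(X,Z)+\bar h(Y,Z)=\bar h(X,Y,Z)+\bar h(Z)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two are periodic statements. Pinsker's formula~\cite{Glasner} says that $\bar h(X,Z)-\bar h(Z)$ is the entropy of $X_1$ given $X_{\leq0}$ and the whole of $Z$. Apply it also with $(Y,Z)$ in place of $Z$, and subtract. Then (iii) is equivalent to the periodic statement $X_1\ind Y\mid(X_{\leq0},Z)$.
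\end{proof}

Thus the vanishing of a conditional mutual information rate is decided exactly, without evaluating any of the four entropy rates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Relationship between a Statement and the Coloured Graph}
\label{sec:graph}

The elicitation method of~\cite{CS} examines the implications of a graph before any probabilities are assessed. So fix a finite coloured DCEG and let $\Theta$ be the product of the open probability simplices of its stages. We regard $\Theta$ as an open subset of a Euclidean space by dropping one coordinate from each stage.

\begin{definition}
A periodic statement is \textbf{generic} for the graph if it holds for Lebesgue almost all $\theta\in\Theta$.
\end{definition}

In the terminology of~\cite{CS}, an $N$T-DCEG is of Type~B if some paths of $\mathcal T$ terminate the process, and of Type~A otherwise.

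\begin{theorem}
\label{thm:generic}
Take a finite coloured DCEG and a periodic statement.
\begin{enumerate}[nosep,label=(\roman*)]
\item Either the set of $\theta\in\Theta$ where the statement fails, or the set where it holds, lies in the zero set of a non-zero polynomial.
\item Given the graph, the edges of its slice chain and the statement, one can decide whether the statement is generic in randomised polynomial time, with error probability at most $1/3$.
\item Suppose that the graph is an $N$T-DCEG with no edge omitted, either of Type~B or of Type~A with $\mathcal T_{-1}=\emptyset$. Suppose also that the labels and the context refer only to the events of each time-slice, and not to its starting position. Then a generic statement holds for every $\theta\in\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:generic}.
\end{proof}

There are countably many periodic statements. So almost every $\theta$ satisfies exactly the generic ones, which is the counterpart of Meek's faithfulness theorem~\cite{Meek}. Example~\ref{ex:wings} shows that a generic statement can fail at special parameter values when the hypotheses of (iii) are dropped.

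%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reading Conditional Independence without Time-Slices}
\label{sec:streams}

Collazo and Smith made the division into time-slices part of the definition of a DCEG. This division also matters for what is observed. A prison file might list the incidents involving an inmate in order, without saying in which weeks they happened.

\begin{definition}
A \textbf{stream} is the finite or infinite concatenation $\phi(E_1)\phi(E_2)\cdots$, where $\phi$ assigns a finite, possibly empty, word to each edge. The boundaries between these words are not marked.
\end{definition}

Every record is a stream. A pair of streams need not be equivalent to a single stream, because their alignment is lost. The next theorem shows that decidability is governed by the number of streams in the conditioning set.

\begin{theorem}
\label{thm:streams}
Consider chains with rational probabilities, run from their initial distribution.
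\begin{enumerate}[nosep,label=(\roman*)]
\item For streams $X^1,\ldots,X^k$, $Y^1,\ldots,Y^l$ and $Z$, it is decidable whether $(X^1,\ldots,X^k)\ind(Y^1,\ldots,Y^l)\mid Z$.
\item For streams $X,Y,Z^1,Z^2$, it is undecidable whether $X\ind Y\mid(Z^1,Z^2)$, even for finite DCEGs that terminate almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
See \ref{app:streams}.
\end{proof}

The difficulty in (i) is that a given letter of $X^1$ may be written after any number of letters of $Z$, so the equations~\eqref{eq:q} no longer apply. Theorem~\ref{thm:cone}(ii) lets us replace the random infinite stream $Z$ by eventually periodic ones. What remains is an equivalence problem for multitape automata, which Harju and Karhum\"aki~\cite{HK} proved decidable.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Independence given an infinite record of a finite DCEG is determined by a finite amount of linear algebra. Statements about partially observed processes, in the long run or in a given context, can therefore be derived exactly and returned to domain experts. The same holds for any finite hidden Markov model.

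The criterion is algebraic, and we have not given a rule in terms of blocked paths. The running time is polynomial in the size of the slice chain, which can be exponential in the number of variables of a Dynamic Bayesian Network. For streams we have proved decidability without a bound on the running time. A first step towards such a bound would be to control the length of the dominant words used in the proof.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:cone}}
\label{app:cone}

\noindent\emph{The limit cone is the smallest closed invariant cone on which no $\pi_R$ vanishes identically, and it is generated by the eigenvectors of dominant words.}
\medskip

Let $\mu_i$ and $\mu$ be the laws of $Z$ under $P_i$ and $P_*$. By Bayes' rule, $d\mu_i/d\mu=nF_i$. Put
\[
\Sigma_R=\{f\in\Sigma:\pi_Rf>0\},\qquad
\cH_R^0=\{u\in\cH:\pi_RM_zu=0\text{ for all }z\}.
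\]
Since $\mathbb E_*F=\one/n$, the set $\Sigma_R$ is not empty. The subspace $\cH_R^0$ is invariant. It contains every vector of $\cH$ that vanishes on $R$, because $R$ is closed. The matrix $M^\infty$ is a limit of linear combinations of the $M_z$, so it preserves every invariant subspace. Its rows indexed by $R$ equal $\pi_R$. Hence
\begin{equation}
\label{eq:cesaro}
M^\infty u-(\pi_Ru)\one\in\cH_R^0\qquad(u\in\cH).
\end{equation}

(i) The cone $\cL$ is closed because $\Sigma$ is a compact set of probability vectors. It is invariant by Lemma~\ref{lem:shift} below, and it contains each $\Sigma_R$.

Let $\mathcal K$ be a closed invariant cone containing, for each $R$, a vector $v_R$ with $\pi_Rv_R\neq0$. Take $f\in\Sigma_R$, and take $p$ as in Lemma~\ref{lem:rankone} below. The map $u\mapsto(pu)f$ preserves $\mathcal K$, and $pM_zv_R\neq0$ for some $z$. Applying the map to $M_zv_R$ gives $f\in\mathcal K$. So $\mathcal K$ contains every $\Sigma_R$. By Lemma~\ref{lem:shift} it contains $F$ almost surely, and therefore it contains $\cL$.

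(ii) Take $f\in\Sigma_R$ and $p$ as before. Lemma~\ref{lem:rankone} gives a word $z$ with $pM_zf\neq0$, and this number is positive. The map $u\mapsto(pM_zu)f$ on $\cH$ thus has a simple positive eigenvalue with eigenvector $f$, and its other eigenvalues are zero. It is a limit of positive multiples of maps $M_{z'z}|_{\cH}$. A simple real eigenvalue and its eigenvector remain real and vary continuously under small real perturbations. So some word $z'z$ is dominant for $R$.

Now let $w$ be any dominant word for $R$, with eigenvalue $\lambda$ and eigenvector $u_R$. On $\cH$, the powers $\lambda^{-k}M_w^k$ converge to a map $u\mapsto\ell(u)u_R$ with $\ell\neq0$. This map preserves $\cH_R^0$, and $u_R\notin\cH_R^0$. So $\ell$ vanishes on $\cH_R^0$, and in particular on the unit vectors of the transient states. It follows that $\ell(M_z\one)\neq0$ for some $z$. As $\one=n\mathbb E_*F$, we have $\ell(M_zf)\neq0$ for some $f\in\Sigma$. The limiting map preserves $\cL$, so $u_R\in\cL$. The closure of the union of the lines $\mathbb CM_zu_R$ is therefore contained in $\cL$, and it equals $\cL$ by (i).\qed

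\begin{lemma}
\label{lem:shift}
The cone $\cL$ is invariant. Almost surely under $P_*$, the vector $F$ is a multiple of $M_zf$ for some word $z$, class $R$ and $f\in\Sigma_R$.
\end{lemma}
\begin{proof}
Under $P_*$, the triple $(S_0,Z_{1:t},Z_{>t})$ has density $(M_zF(\zeta))_i$ at $(i,z,\zeta)$, with respect to counting measure in $(i,z)$ and $\mu$ in $\zeta$. So, for $\mu$-almost all $\zeta$ with $M_zF(\zeta)\neq0$,
\[
F(z\zeta)=\frac{M_zF(\zeta)}{\one\tp M_zF(\zeta)}\in\Sigma .
\]
Thus $M_zF\in\cL$ almost surely, and continuity gives $M_z\cL\subseteq\cL$. The same formula shows that, almost surely, $F(Z)$ is a multiple of $M_{Z_{1:t}}F(Z_{>t})$ for every $t$.

Given $S_t=i$, the sequence $Z_{>t}$ has law $nF_i\,d\mu$. So $F(Z_{>t})$ almost surely lies in $\Sigma$ and has a positive entry at $S_t$. Finally, $S_t$ is almost surely recurrent for all large $t$.
\end{proof}

\begin{lemma}
\label{lem:rankone}
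For every $f\in\Sigma$ there is a probability row vector $p$ such that the map $u\mapsto(pu)f$ on $\cH$ is a limit of positive multiples of maps $M_z|_{\cH}$. If $f\in\Sigma_R$, then $p$ vanishes on $\cH_R^0$, and for every $u\in\cH_{\mathbb C}$ with $\pi_Ru\neq0$ there is a word $z$ with $pM_zu\neq0$.
\end{lemma}
\begin{proof}
Work under $P_*$. Let $G_t(i,j)=P_*(S_0=i,S_t=j\mid Z_{1:t})$, which is a positive multiple of $M_{Z_{1:t}}$. Put $p_t=\one\tp G_t$ and $F^{(t)}=\mathbb E_*[F\mid Z_{1:t}]$. We claim that
\begin{equation}
\label{eq:merge}
\mathbb E_*\|G_tu-(p_tu)F\|_1\to0\qquad(u\in\cH).
\end{equation}
If $u$ is the unit vector of a transient state $j$, this expectation is at most $2P_*(S_t=j)$, which tends to zero. If $u=M_w\one$, let $I_t$ indicate that $Z_{>t}$ begins with $w$. The Markov property gives
\[
G_tu=\mathbb E_*[FI_t\mid Z_{1:t}],\qquad p_tu=\mathbb E_*[I_t\mid Z_{1:t}].
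\]
Both $G_tu$ and $(p_tu)F$ are therefore within expected distance $\mathbb E_*\|F-F^{(t)}\|_1$ of $(p_tu)F^{(t)}$. This tends to zero by martingale convergence, and \eqref{eq:merge} follows by linearity.

Along a subsequence, $(G_t-Fp_t)|_{\cH}\to0$ almost surely. For each such outcome, $p_t$ converges along a further subsequence. So the first assertion holds almost surely for $f=F$. The set of $f$ for which it holds is closed, since $p$ ranges over a compact set. Hence it holds on $\Sigma$.

Let $f\in\Sigma_R$. The limiting map preserves $\cH_R^0$ and $f\notin\cH_R^0$, so $p$ vanishes on $\cH_R^0$. By \eqref{eq:cesaro}, $pM^\infty u=\pi_Ru$ on $\cH$, and hence on $\cH_{\mathbb C}$. If this number is non-zero, then so is some $pM_zu$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}

\noindent\emph{The statement $X\ind Y\mid Z$ is equivalent to each of the conditions (b), (c) and (d).}
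\medskip

We first remove the bound on the length. The functional $q_{xyz}$ depends linearly on the row vector
\[
g_{xyz}=\bigl(\alpha M_{xyz}\otimes\alpha M_z,\;-\alpha M_{x\cdot z}\otimes\alpha M_{\cdot yz}\bigr)\in\mathbb R^{2n^2}.
\]
Appending letters $a,b,c$ to $x,y,z$ multiplies this vector by
\begin{equation}
\label{eq:T}
T_{abc}=\operatorname{diag}\bigl(M_{abc}\otimes M_c,\;M_{a\cdot c}\otimes M_{\cdot bc}\bigr).
\end{equation}
So the span of the $g_{xyz}$ over words of length at most $t$ grows strictly with $t$ until it becomes constant. The equations for words of length less than $2n^2$ therefore imply all the others.

Summing \eqref{eq:q} over the last letters of the first two words gives
\begin{equation}
\label{eq:invariance}
q_{xyz}(M_c\Gamma M_c\tp)=\sum_{a,b}q_{xa,\,yb,\,zc}(\Gamma).
\end{equation}
Hence $M_cUM_c\tp\subseteq U$, so $\Psi_R$ maps $U_R$ into itself. It also follows that
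\[
\mathcal Q=\{u\in\cH_{\mathbb C}:q_{xyz}(uu\tp)=0\text{ for all }x,y,z\}
\]
is a closed invariant cone.

Under $P_\alpha$, the tuple $(X_{1:t},Y_{1:t},Z_{1:t},Z_{>t})$ has density $n\,\alpha M_{xyz}F(\zeta)$ with respect to counting measure and $\mu$. So $X_{1:t}\ind Y_{1:t}\mid Z$ holds if and only if $q_{xyz}(FF\tp)=0$ $\mu$-almost everywhere for all words of length $t$. Points with $\alpha M_zF=0$ cause no exception, since there all four factors in \eqref{eq:q} vanish by non-negativity. The finite prefixes generate the $\sigma$-algebras of $X$ and $Y$. Therefore (a) is equivalent to $\cL\subseteq\mathcal Q$.

If (a) holds, any $u\in\Sigma_R$ satisfies (b). Clearly (b) implies (c). If (c) holds, no $\pi_R$ vanishes identically on $\mathcal Q$, and Theorem~\ref{thm:cone}(i) gives $\cL\subseteq\mathcal Q$, which is (a).

Assume (b). Then $B_Ru\neq0$, and $U_R$ contains the non-zero positive semidefinite matrix $(B_Ru)(B_Ru)\tp$. Lemma~\ref{lem:perron} below gives (d).

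Assume (d). By Lemma~\ref{lem:perron} there is $\Gamma\in U$ such that $B_R\Gamma B_R\tp$ is positive definite. Take $f\in\Sigma_R$ and $p$ as in Lemma~\ref{lem:rankone}. The kernel of $B_R$ on $\cH$ is $\cH_R^0$, so $p=\bar pB_R$ on $\cH$ for some row vector $\bar p$. Also $\bar p\neq0$, since $p\one=1$. Thus $p\Gamma p\tp>0$. The space $U$ contains every $M_z\Gamma M_z\tp$, and the columns of $\Gamma$ lie in $\cH$. Passing to the limit shows that $U$ contains $(p\Gamma p\tp)ff\tp$. So (b) holds with $u=f$.\qed

\medskip
The spectral part of the next lemma is a real version of the Perron--Frobenius theorem for positive maps~\cite{EHK}. We include the short proof.

\begin{lemma}
\label{lem:perron}
The operator $\Psi_R$ has a largest real eigenvalue, whose eigenspace is spanned by a positive definite matrix $\Gamma_R$. Every subspace that is mapped into itself by $\Psi_R$ and contains a non-zero positive semidefinite matrix contains $\Gamma_R$.
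\end{lemma}
\begin{proof}
The matrices $A_c$ have no common invariant subspace other than zero and the whole space. Indeed, let $V\subseteq\cH$ be the preimage under $B_R$ of a non-zero one. Then $V$ is invariant and strictly contains $\cH_R^0$, so it contains a vector $u$ with $\pi_Ru\neq0$. By \eqref{eq:cesaro} it contains $\one$, and hence every $M_z\one$. The unit vectors of the transient states lie in $\cH_R^0$. So $V=\cH$.

Suppose that $\Gamma\succeq0$ and $\Psi_R(\Gamma)=\rho\Gamma$. Then $A_c\Gamma A_c\tp\preceq\rho\Gamma$, so each $A_c$ preserves the range of $\Gamma$. Thus $\Gamma$ is zero or positive definite.

Take a subspace as in the statement, for instance the whole space. Its positive semidefinite matrices of trace one form a non-empty compact convex set. By Brouwer's theorem, the map sending $\Gamma$ to $\Gamma+\Psi_R(\Gamma)$ divided by its trace has a fixed point in this set. The fixed point $\Gamma$ is an eigenvector with an eigenvalue $\rho\geq0$, and so it is positive definite.

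Let $\Psi_R(\Gamma')=\lambda\Gamma'$, with $\lambda$ real and $\Gamma'\neq0$. For some $s$ we have $-s\Gamma\preceq\Gamma'\preceq s\Gamma$. Applying $\Psi_R$ repeatedly gives $|\lambda|\leq\rho$. If $\lambda=\rho$, take the least real $s$ with $s\Gamma-\Gamma'\succeq0$. This matrix is singular and satisfies the eigenvalue equation, so it is zero. Hence $\rho$ is the largest real eigenvalue and $\Gamma$ spans its eigenspace.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:poly}}
\label{app:poly}

\noindent\emph{Explicitly listed periodic statements about a chain with rational probabilities are decidable in polynomial time.}
\medskip

We reduce a periodic statement to a statement about records in three steps. Write $P(e)$ for the probability of an edge $e$.

First suppose that the statement concerns the equilibrium. Put $\pi=\alpha M^\infty$ and discard the states with $\pi_i=0$. The reversed chain moves from $j$ to $i$, along an edge $e$ from $i$ to $j$, with probability $\pi_iP(e)/\pi_j$. Given $S_0$, the past and the future are independent. So $(S_t,S_{-t})_{t\geq0}$ is a chain whose edge at step $t$ is $(E_t,E_{1-t})$ and whose initial distribution gives mass $\pi_i$ to $(i,i)$. Label step $t$ by the pair of labels at times $t$ and $1-t$. This leaves the three $\sigma$-algebras and the context unchanged, and the statement is now one-sided.

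Second, add to the state a deterministic clock that counts the first $r$ steps and then cycles with period $d$. The labels become fixed functions of the edges.

Third, let $h(i)$ be the probability that the remaining restrictions of the context are met from state $i$. Delete the forbidden edges and the states with $h(i)=0$. Give a remaining edge $e$ from $i$ to $j$ the probability $P(e)h(j)/h(i)$, and make the initial probabilities proportional to $\alpha_ih(i)$. The new chain has the law conditioned on the context. All three steps take polynomial time.

Algorithm~\ref{alg} is correct by Theorem~\ref{thm:criterion}(d). It needs the spans of the vectors $M_z\one$, $\pi_RM_z$ and $g_{xyz}$. As in~\cite{Tzeng}, each is found by multiplying the vectors already retained by every generating matrix, and retaining a product only if it is linearly independent of them. At most $2n^2$ vectors are retained, each obtained by fewer than $2n^2$ multiplications. Their entries therefore have polynomial bit length. The rest of lines 1 to 4 consists, for each class, of a bounded number of rounds of rational linear algebra in polynomial dimension. Line 5 compares real roots of rational polynomials, which takes polynomial time by Sturm sequences~\cite{BPR}.\qed

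%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}

\noindent\emph{A periodic statement holds for almost all or for almost no stage probabilities, and a randomised polynomial-time algorithm tells which. Under the hypotheses of (iii), a generic statement always holds.}
\medskip

Apply the reduction of \ref{app:poly}. The edges and recurrent classes of the resulting chain do not depend on $\theta\in\Theta$. Its edge probabilities, its initial distribution and the $\pi_R$ are rational functions of $\theta$, with a common denominator that does not vanish on $\Theta$. Their degrees are polynomial in the input size, by Cramer's rule in the case of the stationary and absorption probabilities.

We express condition (b) of Theorem~\ref{thm:criterion} with polynomially many variables. The span of the $M_z\one$ has a basis of at most $n$ such vectors with $|z|<n$. So $\cH$ is the set of vectors
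\[
u=v+\sum_{j=1}^nK_{j1}\cdots K_{jn}\one,
\]
where $v$ is supported on the transient states and each $K_{jk}$ is a linear combination of $I$ and the $M_c$. The equations in (b) say that
\[
(\alpha\otimes\alpha,\,-\alpha\otimes\alpha)\,T_1\cdots T_{2n^2-1}\begin{pmatrix}u\otimes u\\u\otimes u\end{pmatrix}=0
\]
whenever each $T_k$ is a linear combination of $I$ and the matrices \eqref{eq:T}. Quantify over $v$ and the coefficients, and clear denominators. This gives a formula $\Phi(\theta)$ with one existential block followed by one universal block. The number of variables, the number of polynomials and their degrees are all polynomial in the input size. For $\theta\in\Theta$, the formula expresses (b) over $\mathbb R$ and (c) over $\mathbb C$. Both are equivalent to the statement.

(i) By quantifier elimination over $\mathbb C$, the formula $\Phi$ is equivalent to a Boolean combination of polynomial equations with rational coefficients. Its truth value is constant outside the zero set of the product of the non-zero polynomials involved.

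(ii) We use the following consequence of Renegar's theorem~\cite{Renegar}. A real formula with two quantifier blocks, $m\geq2$ variables and $s$ polynomials of degree at most $D\geq2$ is equivalent to a Boolean combination of sign conditions on polynomials whose number and degrees are at most $(sD)^{m^{O(1)}}$. So the truth value of the statement is locally constant outside the zero set of a non-zero polynomial of degree at most $\Delta$, where $\log\Delta$ is bounded by a fixed polynomial in the input size. By (i), at every point outside this zero set the statement holds if and only if it is generic.

For each stage with $k$ outcomes, choose its free coordinates independently and uniformly from $3\Delta$ equally spaced rational points of $(0,1/k)$. The chosen $\theta$ lies in $\Theta$ and has polynomial bit length. By the Schwartz--Zippel lemma~\cite{Schwartz} it lies in the zero set with probability at most $1/3$. Now apply Theorem~\ref{thm:poly}.

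(iii) A generic statement holds on a dense subset of $\Theta$. So it suffices to show that the set where it holds is closed.

For Type~B the equilibrium is trivial. From the root, the time to termination has a geometric tail, uniformly on compact subsets of $\Theta$. The records thus take countably many values, whose joint and marginal probabilities are continuous in $\theta$. Conditional independence is a system of equations between products of these probabilities, so it is a closed condition.

For Type~A, group the events into blocks of $N-1$ time-slices. The blocks form a Markov chain with a strictly positive transition matrix $Q_\theta$. The context and a value $\zeta$ in the support of $Z$ restrict block $k$ to a non-empty set. Let $D_k$ be the diagonal indicator matrix of this set. Condition on the restrictions for $|k|\leq T$. For fixed $s<T$, the conditional law of the blocks with $|k|\leq s$ depends on $T$ only through the direction of
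\[
Q_\theta D_{s+1}Q_\theta D_{s+2}\cdots Q_\theta D_T\one
\]
and, in equilibrium, that of the analogous vector for the reversed chain.

By Birkhoff's theorem~\cite{Birkhoff}, each map $Q_\theta D_k$ strictly contracts Hilbert's projective metric on positive vectors and has bounded image, uniformly on compact subsets of $\Theta$. These directions therefore converge as $T\to\infty$, uniformly in $\zeta$ and locally uniformly in $\theta$. So the conditional probabilities of cylinder events given $Z$ and the context have versions that are jointly continuous in $(\theta,\zeta)$. The support of $Z$ does not depend on $\theta$. The statement holds exactly when these versions factorise at every point of the support, which is again a closed condition.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:streams}}
\label{app:streams}

\noindent\emph{For rational probabilities, independence of finitely many streams given one stream is decidable, and independence given two streams is undecidable.}
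\medskip

(i) \emph{Step 1: rounds.} For each stream, take the states from which no further letter of it can be written, and let the edges leaving them write a new blank symbol on it. From every state each stream is now almost surely infinite, and it carries the same information as before. Subdivide the edges so that each writes at most one letter in total.

A \emph{round} ends when a letter of $Z$ is written. Let $M_c(i,j)$ now be the probability that a round started at $i$ ends at $j$ with the letter $c$. These are computable rational numbers. They define a chain with record $Z$, and $\cH$ and $R$ will refer to this chain.

A \emph{tuple} $v$ consists of one finite word for each stream other than $Z$. Let $|v|$ be its total length and $\varnothing$ the empty tuple. Let $[v]$ be the event that each stream begins with its word in $v$. We write $x$ for a tuple that is empty on the $Y$-streams, $y$ for one that is empty on the $X$-streams, and $xy$ for their concatenation. The statement holds if and only if $[x]$ and $[y]$ are independent given $Z$ for all $x$ and $y$.

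\smallskip
\emph{Step 2: conditioned chains.} Let $L_c[v,v'](i,j)$ be the probability that a round from $i$ ends at $j$ with the letter $c$, that what it writes is consistent with $v$, and that $v'$ is the part of $v$ still unwritten. Let $L_z$ be the product of the block matrices $L_c$ along $z$. It is block triangular, and $L_z[\varnothing,\varnothing]=M_z$. Put $h(i,v)=P_i[v]$. The strong Markov property gives
\begin{equation}
\label{eq:doob}
P_i\bigl([v],\ Z\text{ begins with }z\bigr)=(L_zh)(i,v).
\end{equation}
In particular $h=\sum_cL_ch$, and a pair with $h=0$ leads only to pairs with $h=0$.

The \emph{chain of level $m$} has as states the pairs $(i,v)$ with $|v|\leq m$ and $h(i,v)>0$. Its matrices are $\widetilde M_c=D^{-1}L_cD$, where $D$ is diagonal with entries $h(i,v)$. By \eqref{eq:doob}, its record from $(i,v)$ has the law of $Z$ under $P_i(\,\cdot\mid[v])$. The states with $v=\varnothing$ form a closed copy of the chain of Step~1. Every other state can reach this copy and is therefore transient. So the recurrent classes are unchanged, and the evidence space of level $m$ consists of all vectors whose restriction to the copy lies in $\cH$.

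Define $\ell_v(\tilde u)=\sum_i\alpha_ih(i,v)\tilde u(i,v)$, summing over the states of level $m$. Let $\widetilde F$ and $\tilde\mu$ be the objects $F$ and $\mu$ of this chain. Up to a factor that does not depend on $v$, the measure $P_\alpha([v],Z\in\cdot\,)$ has density $\ell_v(\widetilde F)$ with respect to $\tilde\mu$. Hence, for $|xy|\leq m$, the events $[x]$ and $[y]$ are independent given $Z$ if and only if
\begin{equation}
\label{eq:level}
\ell_{xy}\,\ell_\varnothing-\ell_x\,\ell_y\quad\text{vanishes on the limit cone of level }m.
\end{equation}

\smallskip
\emph{Step 3: one word for all levels.} For a stream $\sigma\neq Z$, let $M_w^\sigma$ be the part of $M_w$ contributed by paths that write nothing on $\sigma$. Call $w$ \emph{good} for $R$ if it is dominant for $R$ in the chain of Step~1 and its eigenvalue $\lambda$ exceeds the spectral radius of every $M_w^\sigma$.

At level $m$, the vectors that vanish for $v=\varnothing$ form an invariant subspace of the evidence space, with quotient $\cH$. On this subspace $\widetilde M_w$ is block triangular. Its diagonal blocks are similar to principal submatrices of the $L_w[v,v]$ with $v\neq\varnothing$. If $v$ is non-empty on $\sigma$, then $0\leq L_w[v,v]\leq M_w^\sigma$ entrywise. So a good word is dominant at every level.

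Conversely, let $w$ be dominant for $R$ at level one. Its eigenvector lies outside the subspace just described. So $w$ is dominant in the chain of Step~1, and all the diagonal blocks have spectral radius less than $\lambda$. For a letter $a$ of $\sigma$, the block is similar to the restriction of $M_w^\sigma$ to $\{i:h(i,a)>0\}$. Each of these sets is closed under taking predecessors in $M_w^\sigma$, and as $a$ varies they cover all states. So every irreducible diagonal block of $M_w^\sigma$ lies within one of them, and $w$ is good.

By Theorem~\ref{thm:cone}(ii) at level one, every $R$ has a good word. We find one by enumeration, since goodness can be checked by computing with algebraic numbers. Fix such a word $w$, its eigenvalue $\lambda$, and an eigenvector $u_\varnothing\in\cH$ with entries in $\mathbb Q(\lambda)$. The equations
\begin{equation}
\label{eq:eigen}
\lambda u_v=\sum_{v'}L_w[v,v']\,u_{v'}
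\end{equation}
determine vectors $u_v$ uniquely by induction on $|v|$, because $\lambda I-L_w[v,v]$ is invertible for $v\neq\varnothing$. Put
\[
s_R(z,v)=\alpha\sum_{v'}L_z[v,v']\,u_{v'}.
\]

Let $\tilde u$ be the dominant eigenvector of $\widetilde M_w$ at level $m$ that extends $u_\varnothing$. Then $D\tilde u$, extended by zero where $h=0$, solves \eqref{eq:eigen} for $|v|\leq m$. By uniqueness it equals $(u_v)_{|v|\leq m}$, and so $\ell_v(\widetilde M_z\tilde u)=s_R(z,v)$. Apply Theorem~\ref{thm:cone}(ii) to \eqref{eq:level} at every level. The statement holds if and only if
\begin{equation}
\label{eq:series}
s_R(z,xy)\,s_R(z,\varnothing)=s_R(z,x)\,s_R(z,y)\qquad\text{for all }R,z,x,y.
\end{equation}

\smallskip
\emph{Step 4: deciding \eqref{eq:series}.} Fix $R$. We use formal series in the letters of the streams, where letters of different streams are distinct and commute. A series is \emph{rational} if it is the behaviour of a finite weighted multitape automaton. Rational series are effectively closed under sums, products and inversion of matrices with invertible constant term~\cite{Sakarovitch}.

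Form a graph on the pairs $(i,J)$, where $J$ is a set of streams other than $Z$. An edge $e$ from $i$ to $j$ that writes a letter $a$ on some $\sigma\in J$ gives two arcs of weight $P(e)a$, one to $(j,J)$ and one to $(j,J\setminus\{\sigma\})$. Any other edge gives one arc of weight $P(e)$ to $(j,J)$. Let $\mathbf L_c$ be the matrix of sums of path weights over rounds that end with $c$. Its entries are rational series. Indeed, the arcs of constant weight that do not end a round form a matrix of spectral radius less than one, since rounds end almost surely.

Let $J(v)$ be the set of streams on which $v$ is non-empty. By construction, if $v=ov'$, then $L_c[v,v'](i,j)$ is the coefficient of $o$ in the entry of $\mathbf L_c$ from $(i,J(v))$ to $(j,J(v'))$. Put
\[
\mathbf u(i,J)=\sum_{v:\,J(v)=J}u_v(i)\,v,\qquad \boldsymbol\alpha(i,J)=\alpha_i .
\]
Then \eqref{eq:eigen} reads $\mathbf L_w\mathbf u=\lambda\mathbf u$. This is a linear system for the entries with $J\neq\emptyset$. The constant term of its matrix is block diagonal, with blocks $\lambda I-L_w[v,v]$, and so it is invertible. The entries of $\mathbf u$ are therefore computable rational series over $\mathbb Q(\lambda)$. Moreover
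\[
\mathbf s(z):=\sum_vs_R(z,v)\,v=\boldsymbol\alpha\mathbf L_z\mathbf u .
\]

Let the superscripts $X$, $Y$ and $0$ mean that we retain only the letters of the $X$-streams, only those of the $Y$-streams, or none, setting the others to zero. Then \eqref{eq:series} says that $\mathbf s(z)\mathbf s^0(z)=\mathbf s^X(z)\mathbf s^Y(z)$ for all $z$. In each product, the entries used in the first factor commute with those used in the second. Multiplying by $z$ and summing therefore gives the single equivalent identity
\begin{multline*}
(\boldsymbol\alpha\otimes\boldsymbol\alpha)\Bigl(I-\sum_cc\,\mathbf L_c\otimes\mathbf L_c^0\Bigr)^{-1}(\mathbf u\otimes\mathbf u^0)\\
=(\boldsymbol\alpha\otimes\boldsymbol\alpha)\Bigl(I-\sum_cc\,\mathbf L_c^X\otimes\mathbf L_c^Y\Bigr)^{-1}(\mathbf u^X\otimes\mathbf u^Y).
\end{multline*}
Both sides are computable rational series over $\mathbb Q(\lambda)$. Take coordinates over $\mathbb Q$, clear denominators and separate positive from negative weights. The question becomes whether two multitape automata have the same number of accepting runs on every input. This is decidable by the theorem of Harju and Karhum\"aki~\cite{HK}; see also~\cite[Theorem~2]{Worrell}.

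\medskip
(ii) Take an instance of Post's correspondence problem, given by pairs of words $(g_k^0,g_k^1)$, $k=1,\ldots,m$. Let a time-invariant event choose a type $B\in\{0,1\}$, and give the two types separate positions. Each later time-slice chooses an index $k$ and then either stops or continues. All choices have positive rational probabilities. The slice writes $k$ on $Z^1$ and $g_k^B$ on $Z^2$. Let both $X$ and $Y$ consist of the single letter $B$.

The statement $X\ind Y\mid(Z^1,Z^2)$ says that $B$ is almost surely a function of $(Z^1,Z^2)$. Every non-empty finite sequence of indices has positive probability under both types. So the statement holds if and only if no such sequence satisfies $g^0_{k_1}\cdots g^0_{k_t}=g^1_{k_1}\cdots g^1_{k_t}$. This is undecidable~\cite{Post}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
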